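# Batched Semiparametric Preference Optimization: Ranking Is Profiling at Batch Size Two, and Growing Batches Are Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the link between rewards and preferences is unknown, a policy can be learned by profiling the link out of the likelihood. We ask what happens if the link is refitted from scratch inside every minibatch. Although each fit uses only the $B$ observations that it then scores, the true index maximizes the population objective for every $B$ and every policy class. At $B=2$ the method is exactly the pairs-of-pairs ranking learner of Kallus (2025). For regular parametric policy classes, we derive its root-$n$ normal limit at every fixed $B$. If $B\to\infty$, however slowly, with $B\le n^{1/2-\epsilon}$, a padded version attains the semiparametric efficiency bound. It uses only ranks, needs only a Lipschitz link, and requires no continuity of any density or conditional moment. Without padding there is a sharp transition. Large batches are efficient when the index density vanishes faster than linearly at its endpoints, and otherwise the variance can grow as fast as $B$.

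## 1 Introduction

Preference alignment tunes a language model on comparisons between responses. Direct Preference Optimization (Rafailov et al., 2023) assumes that a logistic link turns reward differences into preference probabilities. Kallus (2025) removes this assumption: under a divergence budget, realizability of the optimal policy yields a single-index model with an arbitrary monotone link.

That paper develops three learners. PSPO maximizes the likelihood over monotone links and is shown to be consistent, with no rate. OSPO plugs in a smoothed link, following the efficient estimator of Klein and Spady (1993). RSPO ranks pairs of pairs, which needs no smoothing but is generally inefficient. For minibatch training, PSPO periodically refits its link on the whole dataset, and OSPO keeps a memory buffer.

What if one instead **refits the link inside each minibatch**? One would expect bias. A nonparametric link fitted to a few labels is overfitted, and averaging over many batches resembles the incidental-parameter problem of Neyman and Scott (1948).

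We show that the population optimum does not move, and that the batch size connects the three learners. Batch size $2$ is RSPO, batch size $n$ is PSPO, and growing intermediate sizes give the efficient limit that motivates OSPO.

This also bears on binary choice outside alignment. Groeneboom and Hendrickx (2018, Section 1) ask whether a simple discrete estimator like maximum rank correlation can attain the efficiency bound. Their own efficient constructions use kernel smoothing and at least two derivatives of the link, the index density, and conditional moments. For links bounded away from zero and one, we give a positive answer with none of these derivative conditions.

#### Summary of contributions

- **Identification at every batch size.** The true index maximizes the batched profile likelihood, with no condition on the policy class or design (Theorem 1).
- **Efficiency from ranks.** We obtain the limit law for fixed batches and efficiency for growing batches, including the limit law of policy regret (Theorem 2 and Corollary 1).
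- **The effect of the batch size.** Every fixed batch size, including RSPO's, can be arbitrarily inefficient (Proposition 2). We find the exact order of the excess variance of large unpadded batches when the index density has a sharp edge (Theorem 3).

#### Roadmap

*Section 2* gives the model. *Section 3* defines the learner and states its guarantees. *Section 4* studies the batch size. *Section 5* discusses extensions, *Section 6* reviews related work, and *Section 7* concludes. Proofs are in *Appendix A*.

## 2 Preference Alignment with an Unknown Link

### 2.1 The policy target and the data

The target $\pi^\star$ maximizes expected reward $r^\star(x,y)$ subject to $\mathbb E_xD_f(\pi\|\pi_{\rm ref})\le\kappa$. We observe iid $\xi_i=(w_i,z_i)$, where $w=(x,y_0,y_1)$ and $z$ indicates that $y_1$ is preferred. A policy $\pi_\theta$ induces the index
$$t_\theta(w)=h_\theta(x,y_1)-h_\theta(x,y_0),\qquad h_\theta=f'(\pi_\theta/\pi_{\rm ref}).$$
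Suppose that the budget binds, that $\pi^\star=\pi_{\theta^\star}$, and that preferences depend monotonically on reward differences. Kallus (2025, Theorem 1 and Proposition 1) shows that $r^\star-\beta^\star h_{\theta^\star}$ depends only on $x$ for some $\beta^\star>0$, and hence
$$\mathbb P(z=1\mid w)=\Psi(T),\qquad T=t^\star(w),\quad t^\star=t_{\theta^\star},\tag{1}$$
for an unknown nondecreasing $\Psi$. We assume (1) throughout. A learned index is rescaled to meet the budget, giving the calibrated policy $\pi_{\kappa,\theta}$.

### 2.2 Regularity conditions

The following conditions are used for limit distributions. Since scale does not affect the calibrated policy, $\theta$ parametrizes indices with their scale normalized.

**Assumption 1 (Link).** On the support of $T$, $\Psi$ is Lipschitz with values in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$.

**Assumption 2 (Indices).** $\Theta\subset\mathbb R^d$ is compact and $\theta^\star$ is interior. The map $\theta\mapsto t_\theta$, into bounded functions with the sup norm, is Lipschitz and has derivative $\dot t$ at $\theta^\star$. The variables $t_\theta(w)$ have uniformly bounded densities.

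**Assumption 3 (Edge exponent).** $T$ has distribution function $F$ and density $p$ on a bounded interval. Let $D$ be the distance from $T$ to the nearer endpoint. For some $\alpha\ge0$ and $c,C>0$, we have $cD^\alpha\le p(T)\le CD^\alpha$ throughout the interval.

Write $\tilde t=\dot t-\mathbb E[\dot t\mid T]$ and
$$v_\infty=\frac{\Psi'}{\Psi(1-\Psi)},\qquad \mathcal I=\mathbb E\big[v_\infty(T)\Psi'(T)\,\tilde t\tilde t^\top\big].$$

**Assumption 4 (Identification).** $\mathcal I$ is nonsingular, and $\mathbb E[\Psi'(T)\operatorname{Var}(t_\theta\mid T)]>0$ for $\theta\ne\theta^\star$.

The matrix $\mathcal I^{-1}$ is the semiparametric efficiency bound (Chamberlain, 1986; Cosslett, 1987). Indeed, for smooth $m$ the monotone submodels $\Psi(t_\theta-(\theta-\theta^\star)^\top m(t_\theta))$ have scores $v_\infty(T)(z-\Psi(T))(\dot t-m(T))$. Their information approaches $\mathcal I$ as $m$ approaches $\mathbb E[\dot t\mid T]$.

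**Example 1.** Take two responses shown in random order, contexts uniform on $[-1,1]^{d+1}$, and a log-linear policy with $t_\theta=\pm(x_0+\theta^\top x_{1:d})$. If $\Psi'>0$, Assumptions 2–4 hold, and $\alpha$ is the number of nonzero coordinates of $\theta^\star$.

## 3 Semiparametric Policy Optimization by Profiling within Batches (BSPO)

### 3.1 The BSPO policy learner

For a binary word $a=(a_1,\dots,a_l)$, define the isotonic log-likelihood
$$\Lambda(a)=\max_{0\le q_1\le\dots\le q_l\le1}\ \sum_{j=1}^l\{a_j\log q_j+(1-a_j)\log(1-q_j)\}.$$
The Pool Adjacent Violators Algorithm computes it in linear time.

For a batch $S$ and an index $t$, let $z^t_S$ list the labels in increasing order of $t(w_i)$. Ties are broken by an independent uniform variable attached to each observation, which we regard as part of $w_i$. We allow the word to be *padded* with $\mu$ ones in front and $\mu$ zeros behind. Define
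$$\Lambda_S(t)=\Lambda(1^\mu z_S^t0^\mu),\qquad L_{n,B}(t)=\frac1B\binom nB^{-1}\sum_{|S|=B}\Lambda_S(t),\qquad L_B(t)=\mathbb EL_{n,B}(t).$$
Thus $L_{n,B}$ is the expected objective of a randomly drawn minibatch. The *Batched SPO* learner $\hat\theta$ maximizes $L_{n,B}(t_\theta)$ over $\Theta$, up to $o_P(1/n)$.

**Proposition 1 (The two endpoints).** *Let $\mu=0$. At any index without sample ties, $L_{n,n}$ is the PSPO objective, and*
$$L_{n,2}=-\log2\cdot n_0n_1\binom n2^{-1}\big(1-\widehat{\rm AUC}\big),$$
*where $n_0,n_1$ are the label counts and $\widehat{\rm AUC}$ is the RSPO objective.*

The first claim is the definition of PSPO. The second follows from $\Lambda(10)=-2\log2$ and $\Lambda(00)=\Lambda(01)=\Lambda(11)=0$.

### 3.2 Identification at every batch size

Our analysis rests on the *swap gain* between a left word $a$ and a right word $b$:
$$\gamma(a,b)=\Lambda(a\,01\,b)-\Lambda(a\,10\,b).$$
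It is nonnegative (Lemma 1). Therefore, moving two neighbors out of their true order cannot raise the expected profile likelihood, however overfitted the link is.

**Theorem 1 (Batching does not move the optimum).** *Assume only (1). For every $B\ge2$, $\mu\ge0$ and index $t$, the map*
$$s\mapsto\mathbb E\big[\Lambda_S(t^\star+s(t-t^\star))\mid (w_i)_{i\in S}\big]$$
*is nonincreasing on $[0,\infty)$. In particular, $L_B(t)\le L_B(t^\star)$. If $\mu=0$ and $\Psi(T)\in[\varepsilon,1-\varepsilon]$, equality holds exactly when $t$ maximizes the population AUC.*

**Remark 1 (One link per annotator).** The statement is conditional on the batch. It therefore persists when each batch is labeled by a different annotator with a different unknown link.

### 3.3 The limit distribution

Draw $B-2$ observations and sort them by $T$. Let $a_u$ and $b_u$ be the words of labels with $T<u$ and $T>u$. Define
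$$v_B(u)=(B-1)\,p(u)\,\mathbb E\gamma(a_u,b_u).$$
For $B\in\{2,3,\dots,\infty\}$, put
$$\psi_B=v_B(T)(z-\Psi(T))\,\tilde t,\qquad J_B=\mathbb E[v_B(T)\Psi'(T)\,\tilde t\tilde t^\top],\qquad V_B=J_B^{-1}\mathbb E[\psi_B\psi_B^\top]J_B^{-1}.$$
Then $\psi_\infty$ is the efficient score and $V_\infty=\mathcal I^{-1}$.

**Theorem 2 (Normality and efficiency of BSPO).** *Suppose Assumptions 1–4 hold and $2\le B\le n^{1/2-\epsilon}$ for some $\epsilon\in(0,1/2)$. Consider three regimes:*

1. *$B$ is fixed and $\mu=0$;*
2. *$B\to\infty$, $\mu=0$, and $\alpha>1$;*
3. *$B\to\infty$ and $\mu=\lceil B^{3/4}\rceil$.*

*Let $(\psi,J,V)=(\psi_B,J_B,V_B)$ in regime 1 and $(\psi_\infty,\mathcal I,\mathcal I^{-1})$ in regimes 2 and 3. Then*
$$\sqrt n(\hat\theta-\theta^\star)=J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(\xi_i)+o_P(1)\ \Rightarrow\ N(0,V).$$

At $B=2$, the weight $v_2$ is proportional to the design density, and we recover the limit of Sherman (1993). The main step of the proof shows that $v_B\to v_\infty$. The design density cancels and the derivative of the link appears, although the learner estimates neither.

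There is no lower bound on the growth of $B$. A smoothing bandwidth must usually shrink fast enough to control bias. Here Theorem 1 rules out bias in the population optimum at every $B$.

### 3.4 Policy error guarantees

For the KL divergence, let $\operatorname{Reg}(\theta)$ be the expected reward of $\pi^\star$ minus that of $\pi_{\kappa,\theta}$. Center $h_\theta$ under $\pi_{\rm ref}(\cdot\mid x)$, and write $h^\star$ and $\dot h$ for its value and derivative at $\theta^\star$. Set
$$\bar h=\dot h-h^\star\,\frac{\mathbb E_x\operatorname{Cov}_{\pi^\star}(\dot h,h^\star)}{\mathbb E_x\operatorname{Var}_{\pi^\star}(h^\star)},\qquad \Sigma=\mathbb E_x\operatorname{Var}_{\pi^\star}(\bar h).$$

**Corollary 1 (Limit law of policy regret).** *Under the conditions of Theorem 2,*
$$n\operatorname{Reg}(\hat\theta)\Rightarrow\tfrac12\beta^\star Z^\top\Sigma Z,\qquad Z\sim N(0,V).$$
*In regimes 2 and 3, this limit is stochastically smallest among those of all regular estimators of $\theta^\star$.*

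## 4 The Effect of the Batch Size

### 4.1 No fixed batch size suffices

**Proposition 2 (Unbounded gain from growing batches).** *In Example 1, take $d=1$ and $\theta^\star=0$. Let $\Psi$ rise linearly from $1/4$ to $3/4$ on $[-\lambda/2,\lambda/2]$, where $0<\lambda\le2$, and be constant elsewhere on $[-1,1]$. Then $V_B\ge9\cdot16^{2-B}$, whereas $\mathcal I^{-1}\le6\lambda$.*

The ratio of RSPO's limiting regret to that of padded BSPO with growing batches is therefore unbounded as $\lambda\to0$.

### 4.2 A transition at the edge of the support

Without padding, the isotonic fit assigns probability zero to an initial run of zero labels. Swaps near the ends of the word consequently receive very large weight. Whether this matters depends on the edge exponent.

**Theorem 3 (Edge transition).** *Suppose Assumptions 1–4 hold. If $\alpha>1$, then $V_B\to\mathcal I^{-1}$. If $\alpha\le1$ and $\operatorname{Var}(\dot t\mid T)$ is uniformly positive definite, then every eigenvalue of $V_B-\mathcal I^{-1}$ has exact order*
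$$B^{(1-\alpha)/(1+\alpha)}\qquad\text{as }B\to\infty.$$

Kallus (2025) analyzes RSPO with an index density bounded away from zero, which is the case $\alpha=0$. There, the unpadded variance can grow linearly in the batch size, while padding restores efficiency.

## 5 Extensions

**Policy classes and batch sizes.** Theorem 1 covers arbitrary policy classes, but our limit laws are parametric. They do not cover batches of order $\sqrt n$ or larger, and so make no claim about full-batch PSPO.

**Optimization.** We analyze a maximizer of a discontinuous objective and do not give an algorithm for finding it. Enumerating all batches is unnecessary. By Hoeffding's inequality over the $n!$ sample orderings, $n^4$ random batches already approximate $L_{n,B}$ uniformly to $o_P(1/n)$. Finding a differentiable training rule with the same guarantees remains open.

## 6 Related Literature

**Alignment and minibatch objectives.** The model and the three original learners are due to Kallus (2025). The closest precedent for our question is Zeng et al. (2024), who study the minibatch partial likelihood in Cox models and observe that efficiency improves with batch size. There, the partial likelihood removes the nuisance explicitly and is smooth in the parameter. The isotonic profile has neither property.

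**Semiparametric binary choice.** The two endpoints of BSPO are the estimators of Cosslett (1983) and Han (1987). Efficient estimators based on smoothing or smoothness penalties include those of Klein and Spady (1993), Murphy, van der Vaart and Wellner (1999), and Cosslett (2007). Subbotin (2008) obtains efficiency by weighting rank criteria with estimated optimal weights. BSPO produces these weights implicitly.

Groeneboom and Hendrickx (2018) and Balabdaoui, Groeneboom and Hendrickx (2019) give unsmoothed root-$n$ score estimators, and use smoothing for their efficient versions. The former also handle links that reach zero and one, by truncation, so their assumptions and ours are not nested. Hoff and Basu (2026) obtain efficiency from a rank likelihood, but in the binary case their link is probit.

**Tools.** The threshold representation of the log loss is that of Schervish (1989). The rearrangement argument belongs to the theory of Hollander, Proschan and Sethuraman (1977). Padding adapts the boundary penalty idea of Woodroofe and Sun (1993). The proof of Theorem 2 follows the outline of Sherman (1993), with a kernel of growing order as in Song, Chen and Kato (2019). Lemma 6 uses the standard tensorization argument from hypercontractivity.

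## 7 Conclusion

Refitting the link in each minibatch preserves the population optimum and places ranking and profiling in one family. Small batches weight comparisons by the density of the index. Growing batches weight them efficiently, provided the density vanishes quickly at its endpoints or the batches are padded.

## A Proofs

Constants $c,C$ do not depend on $n$ or $\theta$, and depend on $B$ only in regime 1. An event is *negligible* if its probability is $O(B^{-k})$ for every $k$. We write $\eta_i=\Psi(T_i)$, $\mathbb G_n=\sqrt n(P_n-P)$, and $\nu(d\tau)=d\tau/\{\tau(1-\tau)\}$ on $(0,1)$.

### A.1 Properties of the isotonic likelihood

Let $X_a(\tau)$ be the largest sum of $a_j-\tau$ over a suffix of $a$. Let $Y_b(\tau)$ be the largest sum of $\tau-b_j$ over a prefix of $b$. Empty sums are allowed.

**Lemma 1 (Threshold formulas).** *For all words $a,b$,*
$$\gamma(a,b)=\int\big(\min\{\tau-X_a(\tau),\,1-\tau-Y_b(\tau)\}\big)_+\,\nu(d\tau)\in[0,2\log2],\tag{2}$$
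$$\Lambda(a1b)-\Lambda(a0b)=\int\operatorname{clip}_{[\tau-1,\tau]}\big(X_a(\tau)-Y_b(\tau)\big)\,\nu(d\tau).\tag{3}$$
*If two words of length $l\ge2$ have partial sums differing by at most $K\ge1$, their values of $\Lambda$ differ by at most $6K\log l$.*

*Proof.* The log loss of a prediction $q$ at label $z$ equals
$$\int\big[z(1-\tau)1\{q\le\tau\}+(1-z)\tau1\{q>\tau\}\big]\,\nu(d\tau).$$
For monotone predictions, $\{j:q_j\le\tau\}$ is a prefix, say of length $k$. The summed integrand is then $\tau N_0+W_k(\tau)$, where $N_0$ counts the zeros and $W_k(\tau)=\sum_{j\le k}(a_j-\tau)$. The largest minimizer of $W_k(\tau)$ is nondecreasing in $\tau$. Hence a single monotone vector attains the minimum for almost every $\tau$, and
$$-\Lambda(a)=\int\big[\tau N_0+\min_{k\ge0}W_k(\tau)\big]\,\nu(d\tau).$$

Measure $W$ relative to its value at the end of $a$. For $a10b$, its minimum is $M=\min\{-X_a,1-2\tau-Y_b\}$. For $a01b$, it is $\min\{M,-\tau\}$. The difference $(M+\tau)_+$ gives (2). For $azb$, the minimum is $\min\{-X_a,z-\tau-Y_b\}$, which gives (3).

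For the last claim, clip the maximizer for one word $a$ to $[1/l,1-1/l]$. This costs at most $-l\log(1-1/l)\le2$. Switching to the other word $a'$ changes the likelihood by $\sum_j(a'_j-a_j)\operatorname{logit}q_j$. Summation by parts bounds this by $3K\log l$ in absolute value. ∎

By (2), $\gamma(a,b)$ is nonincreasing in the entries of $a$ and nondecreasing in those of $b$. Deleting outer entries can only increase it. It equals $2\log2$ if $a$ is all zeros and $b$ is all ones.

### A.2 Proof of Theorem 1

Given indices $t,t'$, turn the $t$-order of a batch into its $t'$-order by repeatedly swapping the leftmost adjacent pair that is out of $t'$-order. Every discordant pair is swapped once, and no other pair is swapped.

Let $\sigma_{ij}=1$ if $i$ moves from before $j$ to after it, $-1$ for the reverse move, and $0$ otherwise. Let $\gamma_{ij}$ be the swap gain of the surrounding words at that moment, or zero if there is no swap. Then
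$$\Lambda_S(t')-\Lambda_S(t)=\sum_{i<j}\sigma_{ij}(z_i-z_j)\gamma_{ij}.\tag{4}$$
The sequence of swaps does not use the labels, so $\gamma_{ij}$ does not depend on $(z_i,z_j)$. Given the $w$'s, each summand therefore has mean $\sigma_{ij}(\eta_i-\eta_j)\mathbb E[\gamma_{ij}\mid w_S]$.

Apply (4) to $t^\star+s(t-t^\star)$ and $t^\star+s'(t-t^\star)$, where $0\le s<s'$. If $T_i<T_j$ and $j$ precedes $i$ at $s$, then by linearity it also does at $s'$. Thus $\sigma_{ij}(\eta_i-\eta_j)\le0$ for all pairs, proving monotonicity.

Taking $s=0$ and $s'=1$ gives
$$L_B(t^\star)-L_B(t)=\tfrac12(B-1)\,\mathbb E\big[|\sigma_{12}|\,|\eta_1-\eta_2|\,\gamma_{12}\big].\tag{5}$$
If $\mu=0$ and $\sigma_{12}\ne0$, the conditional mean of $\gamma_{12}$ is at least $2\varepsilon^{B-2}\log2$. So (5) vanishes exactly when it vanishes for $B=2$. Since $L_2$ is an increasing affine function of the AUC, the result follows. ∎

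### A.3 The expected swap gain

**Lemma 2 (A cubic bound).** *Suppose the last $\ell\ge1$ entries of $a$ and the first $\ell$ entries of $b$ are independent Bernoulli variables with means in $[p_-,p_+]\subset[\varepsilon,1-\varepsilon]$. Then*
$$\mathbb E\gamma(a,b)\le C(p_+-p_-+\ell^{-1/2})^3.$$

*Proof.* By monotonicity, we may delete all other entries, set the left means to $p_-$, and set the right means to $p_+$. Formula (2) gives
$$\mathbb E\gamma\le2\int_0^1\mathbb P(X_a<\tau)\,\mathbb P(Y_b<1-\tau)\,d\tau.$$
Thresholds outside $[\varepsilon/2,1-\varepsilon/2]$ contribute at most $Ce^{-c\ell}$, by Hoeffding's inequality.

For a random walk with iid integrable steps, the formula of Kac (1954) states that $\mathbb E\max_{0\le k\le l}S_k=\sum_{k=1}^l\mathbb E(S_k)_+/k$. Differencing in $l$ and reversing time gives
$$\mathbb E\Big(\min_{1\le k\le l}S_k\Big)_+=\mathbb E(S_l)_+/l.$$
Use $l=\ell+2$ steps distributed as $\operatorname{Bern}(p_+)-\tau$. If the first two labels are ones and the remaining word has $Y<1-\tau$, the minimum equals $1-\tau$. This and its mirror image give
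$$p_+^2(1-\tau)\,\mathbb P(Y_b<1-\tau)\le\mathbb E(\bar\zeta_+-\tau)_+,\qquad(1-p_-)^2\tau\,\mathbb P(X_a<\tau)\le\mathbb E(\tau-\bar\zeta_-)_+,$$
where $\bar\zeta_\pm$ are independent averages of $\ell+2$ Bernoulli$(p_\pm)$ variables. The remaining thresholds thus contribute at most $C\,\mathbb E(\bar\zeta_+-\bar\zeta_-)_+^3$, which gives the claim. ∎

**Lemma 3 (The gain differentiates the logit).** *Let $G:\mathbb R\to[\varepsilon,1-\varepsilon]$ be nondecreasing and differentiable at $0$, with $g_0=G(0)$. For each $B$, let $a=(\dots,\zeta_{-2},\zeta_{-1})$ and $b=(\zeta_1,\zeta_2,\dots)$ have independent Bernoulli entries and lengths in $[cB,B]$. Suppose $|\mathbb E\zeta_i-G(i/B)|$ is uniformly $o(1)$, and is at most $B^{-0.4}$ for $|i|\le cB$. If $\mu=o(B)$, then*
$$B\,\mathbb E\gamma(1^\mu a,\,b\,0^\mu)\to\frac{G'(0)}{g_0(1-g_0)}.$$

*Proof.* If $G'(0)=0$, apply Lemma 2 with $\ell=\lceil KB^{2/3}\rceil$ and then let $K\to\infty$. Assume $G'(0)>0$, and set
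$$m=\lceil B^{0.57}\rceil,\quad r=\lceil B^{0.6}\rceil,\quad \ell_0=\lceil B^{2/3}\rceil,\quad \ell=\lceil B^{0.68}\rceil,\quad \iota=B^{-0.33}.$$
Note that $B^{-1/3}\log B\ll\iota\ll\ell/B$.

**Step 1: Localization.** Outside a negligible event, the average over every interval of $l$ entries is within $l^{-1/2}\log B$ of its mean. This has two consequences.

- (a) Every right prefix of length at least $\ell/2$ has average above $g_0+\iota$. Every left suffix of length at least $\ell/2$ has average below $g_0-\iota$.
- (b) The nearest $\ell_0$ entries on either side have average $g_0+o(\iota)$.

For (a), the mean of such an average differs from $g_0$ by at least a constant times $\ell/B$. For lengths above $cB$ it differs by at least a constant, which $o(B)$ padding entries cannot offset.

Truncate both words to their nearest $\ell$ entries. For $|\tau-g_0|\le\iota$, (a) shows that $X$ and $Y$ are unchanged. For other $\tau$, (b) shows that one of them exceeds $1$ both before and after truncation. By (2), the gain is unchanged. Write $\Gamma(g)$ for the expected truncated gain when the $2\ell$ means are $g$.

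**Step 2: Reduction to linear means.** Suppose $g,g'\in[\varepsilon/2,1-\varepsilon/2]^{2\ell}$ and $\|g-g'\|_\infty=O(B^{-0.4})$. The log-likelihood ratio of the two product laws is a sum of $2\ell$ independent terms of size $O(B^{-0.4})$. Under either law, its mean is $O(B^{-0.12})$. By Hoeffding's inequality, its absolute value is at most $B^{-0.05}$ outside a negligible event. Since $\gamma$ is bounded and nonnegative,
$$\Gamma(g')=(1+o(1))\Gamma(g)+o(1/B).\tag{6}$$

We may therefore take the means to be exactly $G(i/B)$. Let $\Gamma_\lambda$ denote the value for the linear means $g_0+\lambda i/B$. If $0<\lambda<G'(0)<\lambda'$, monotonicity of $\gamma$ eventually gives $\Gamma_\lambda\le\Gamma(G)\le\Gamma_{\lambda'}$. It suffices to prove $B\Gamma_\lambda\to\lambda/\{g_0(1-g_0)\}$ for each $\lambda>0$.

**Step 3: Telescoping.** Let $(\zeta_i)_{|i|\le2\ell}$ be independent with these linear means, and define
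$$H_j=\Lambda(\zeta_{\le j}\,1\,\zeta_{>j})-\Lambda(\zeta_{\le j}\,0\,\zeta_{>j}).$$
For either value of $\zeta_j$, we have $H_j-H_{j-1}=\gamma(\zeta_{<j},\zeta_{>j})$. Step 1 and (6) give, uniformly for $1\le j\le2r$,
$$\mathbb E(H_j-H_{j-1})=(1+o(1))\Gamma_\lambda+o(1/B).\tag{7}$$

For $j\in\{0,r\}$, let $Q_j$ be the root of
$$\Phi_j(\tau)=\max_{i\le j+1}\ \min_{i'\ge j+m}\sum_{k=i}^{i'}(\zeta_k-\tau)=X_{\zeta_{\le j}}(\tau)+\sum_{k=j+1}^{j+m}(\zeta_k-\tau)-Y_{\zeta_{>j+m}}(\tau).$$
This function has slope at most $-m$. On the event of Step 1, choosing $i'=j+\ell_0$ shows $\Phi_j(g_0+\iota)<0$. Choosing $i=j-\ell_0$ shows $\Phi_j(g_0-\iota)>0$. Hence $|Q_j-g_0|<\iota$. By (a), $Q_j$ is unchanged if $i,i'$ are restricted to within $\ell$ of $j$.

In formula (3) for $H_j$, the argument $X-Y$ is at most $\Phi_j$, and so is at most $-1$ for $\tau\ge Q_j+1/m$. In the formula for $H_{j+m}$, it is at least $\Phi_j$, and so is at least $1$ for $\tau\le Q_j-1/m$. Since $\int_0^s\tau\,d\nu+\int_s^1(\tau-1)\,d\nu=\operatorname{logit}s$,
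$$H_j\le\operatorname{logit}(Q_j+1/m),\qquad H_{j+m}\ge\operatorname{logit}(Q_j-1/m).$$
Let $A_j$ be the expected logit of $Q_j$ after clipping it to $[g_0-\iota,g_0+\iota]$. Lemma 1 gives $|H_j|\le C\log B$ always, so
$$\mathbb E(H_r-H_m)-O(1/m)\le A_r-A_0\le\mathbb E(H_{r+m}-H_0)+O(1/m).\tag{8}$$

**Step 4: Shifting.** Put $\varrho=\lambda r/B$. Using common uniform variables, couple $\zeta_i$ with $\zeta_i'\ge\zeta_i$ of mean $g_0+\lambda(i+r)/B$, for $|i|\le\ell$. The restricted root $Q'_0$ computed from $\zeta'$ has the law of the restricted $Q_r$.

The differences $\zeta'_i-\zeta_i$ are iid Bernoulli$(\varrho)$, and $\ell\varrho=O(B^{0.28})$. By Bernstein's inequality, all their centered interval sums are at most $B^{0.15}$ in absolute value outside a negligible event. The restricted functions then satisfy $|\Phi_0'(\tau+\varrho)-\Phi_0(\tau)|\le B^{0.15}$, where $\Phi'_0$ is computed from $\zeta'$. The slope bound gives
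$$Q'_0-Q_0=\varrho+O(B^{0.15}/m)=(1+o(1))\varrho.$$
Thus $A_r-A_0=(1+o(1))\varrho/\{g_0(1-g_0)\}$. Substitute this and (7) into (8). Since $m=o(r)$ and $1/m=o(\varrho)$, the result follows. ∎

### A.4 Swap weights in a random batch

Consider (4) for two indices within $\delta\le B^{-1/2}$ of $t^\star$ in sup norm. In every intermediate order,
$$i\text{ precedes }j\quad\Longrightarrow\quad T_i\le T_j+2\delta.\tag{9}$$
Consequently, the value of $T$ at position $l$ is within $2\delta$ of the order statistic $T_{(l)}$. Indeed, if it exceeds $T_{(l)}$, one of the $l$ smallest values comes later, and the other case is symmetric.

Define
$$\Omega=(B-1)\mathbb E[\gamma_{12}\mid w_1,w_2],\qquad\bar\Omega=(B-1)\mathbb E[\gamma_{12}\mid w_1,w_2,\xi_3],$$
with $\bar\Omega=\Omega$ if $B=2$. Let $\chi=1/D$ in regime 2 and $\chi=1$ otherwise. By Assumption 3, $\chi\in L_2(P)$.

**Lemma 4 (Bounds and limits for the weights).**

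*(a) If $D_1\ge16\delta$, then $\bar\Omega\le C\{D_1^{-\alpha}+B(1+BD_1^{1+\alpha})^{-3/2}\}$, with $C$ independent of $B$ and $\mu$.*

*(b) In each regime, $\bar\Omega\le C\chi(w_1)(D_1+\delta)^{-\alpha}$.*

*(c) For almost every $w_1$, uniformly over $w_2$ with $\sigma_{12}\ne0$, we have $\Omega\to v(T_1)/p(T_1)$. Here $v=v_B$ if $B$ is fixed, $\mu=0$ and $\delta\to0$, and $v=v_\infty$ if $B\to\infty$ and $\mu=o(B)$.*

*Proof.* (a) Since $\gamma_{12}\ge0$, conditioning on $z_3$ costs at most a factor $1/\varepsilon$. We therefore condition only on $w_1,w_2,w_3$. Put $N=BD_1^{1+\alpha}$. For bounded $N$ the claim is trivial. For large $N$, set
$$\ell=\lfloor c_1\min\{N,(N/D_1)^{2/3}\}\rfloor,\qquad R=C_1\ell D_1/N.$$
Choose $C_1$ large and then $c_1$ small. Then $R\le D_1/4$, and the interval $(T_1+2\delta,T_1+2\delta+R]$ and its reflection about $T_1$ each contain on average at least $2\ell$ of $T_4,\dots,T_B$. Each contains at least $\ell$ of them except with probability $2e^{-\ell/4}$.

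On that event, (9) shows that the $\ell$ neighbors on each side of the swapped pair have $|T_j-T_1|\le R+4\delta\le C\ell^{-1/2}$. Lemma 2 bounds the expected gain by $C\ell^{-3/2}\le C(N^{-3/2}+D_1/N)$, proving (a).

(b) Regime 1 is trivial. In regime 2, use (a) if $D_1\ge16\delta$. Otherwise use $\bar\Omega\le CB\le C\delta^{-2}\le C\delta^{-1-\alpha}$.

In regime 3, if $D_1\ge B^{-1/(3+\alpha)}$, then (a) gives $\bar\Omega\le CD_1^{-\alpha}$ for large $B$. Otherwise suppose, by symmetry, that $T_1$ is near the left endpoint. By (9), outside a negligible event at most $CB^{2/3}$ observations precede the pair. For $\tau\le1-\varepsilon/2$, the padding then gives
$$X(\tau)\ge\mu\varepsilon/2-CB^{2/3}\ge1.$$
For $\tau>1-\varepsilon/2$, the observations after the pair give $Y(\tau)\ge1$ outside a negligible event. So $\gamma_{12}=0$ outside a negligible event, and $\bar\Omega\le C$.

(c) For fixed $B$, with probability $1-O(\delta)$ no other pair has $T$-values within $2\delta$. In that case $\gamma_{12}=\gamma(a_{T_1},b_{T_1})$.

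For $B\to\infty$, let $G(s)=\Psi(F^{-1}(F(T_1)+s))$, clipping the argument of $F^{-1}$ to $[0,1]$. This function is uniformly continuous, and Lipschitz near zero. For almost every $T_1$, $G'(0)=\Psi'(T_1)/p(T_1)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the batch distribution function is within $B^{-1/2}\log B$ of $F$ outside a negligible event. By (9), the swap then occurs at position $BF(T_1)+O(\sqrt B\log B)$, and the label at position $l$ has conditional mean $\Psi(T_{(l)})+O(\delta)$. Lemma 3 applies conditionally on the $w$'s. It applies along every sequence of such configurations, so the convergence is uniform. ∎

Let $\phi_t(\xi)=\mathbb E[\Lambda_S(t)-\Lambda_S(t^\star)\mid\xi_1=\xi]$ for $S=\{1,\dots,B\}$, and write $\phi_\theta=\phi_{t_\theta}$.

**Lemma 5 (Local expansions).** *In any regime, let $s\downarrow0$ with $Bs^2\to0$, and let $\Delta_n$ converge uniformly to a bounded function $\Delta$. Then*
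$$s^{-2}\{L_B(t^\star)-L_B(t^\star+s\Delta_n)\}\to\tfrac12\mathbb E[v(T)\Psi'(T)\operatorname{Var}(\Delta\mid T)].\tag{10}$$
*If also $Bs\to0$, then*
$$s^{-1}\phi_{t^\star+s\Delta_n}\to v(T)(z-\Psi(T))(\Delta-\mathbb E[\Delta\mid T])\quad\text{in }L_2(P).\tag{11}$$
*Finally, there are $\lambda\in(0,1)$ and $\bar\chi\in L_2(P)$ such that, if $t_\theta,t_{\theta'}$ are within $\delta\le B^{-1/2}$ of $t^\star$,*
$$|\phi_\theta-\phi_{\theta'}|\le C(1+B\delta)\,\delta^{1-\lambda}|\theta-\theta'|^\lambda\,\bar\chi.\tag{12}$$

*Proof.* A swap requires $|T_1-T_2|\le2\delta$, which has conditional probability at most $C\delta(D_1+\delta)^\alpha$. Lemma 4(b) gives
$$\mathbb E[|\sigma_{12}|\bar\Omega\mid w_1,\xi_3]\le C\delta\chi(w_1).\tag{13}$$

Apply (4) from $t^\star$ to $t^\star+s\Delta_n$, and put $U=(T_2-T_1)/s$. Then $\sigma_{12}$ equals the sign of $U$ when $U$ lies strictly between $0$ and $\Delta_n(w_1)-\Delta_n(w_2)$. It vanishes outside the closed interval.

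For almost every $T_1$, the conditional law of $(U,\Delta(w_2))$, multiplied by $1/s$, converges vaguely to
$$p(T_1)\,du\otimes\mathbb P(\Delta\in\cdot\mid T=T_1).$$
This is Lebesgue's differentiation theorem applied to $u\mapsto p(u)\mathbb E[g(\Delta)\mid T=u]$, for a countable dense set of continuous $g$. The boundary of the swap region has limiting measure zero. Hence
$$s^{-1}\mathbb E[\sigma_{12}\mid w_1]\to p(T_1)\{\Delta(w_1)-\mathbb E[\Delta\mid T_1]\},$$
$$s^{-1}\mathbb E[|\sigma_{12}U|\mid w_1]\to\tfrac12p(T_1)\big\{(\Delta(w_1)-\mathbb E[\Delta\mid T_1])^2+\operatorname{Var}(\Delta\mid T_1)\big\}.$$
On the swap region, $\eta_2-\eta_1=s\Psi'(T_1)U+o(s)$. Now (5), Lemma 4(c), and dominated convergence via (13) give (10).

To compute $\phi$, split (4) according to whether a pair contains the conditioned observation. The pairs containing it contribute $\mathbb E[\sigma_{12}(z_1-\eta_2)\Omega\mid\xi_1]$. After division by $s$, this converges to the limit in (11) and is dominated by $C\chi$. Every other swapped pair has $|\eta_i-\eta_j|\le Cs$. By (13), those pairs contribute at most $CBs^2=o(s)$ in total.

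For (12), apply (4) between $t_\theta$ and $t_{\theta'}$. Assumption 2 also bounds the conditional swap probability by $C|\theta-\theta'|$. The right side of (13) can thus be replaced by
$$C\chi\min\{\delta,|\theta-\theta'|D^{-\alpha}\}\le C\delta^{1-\lambda}|\theta-\theta'|^\lambda\bar\chi,\qquad\bar\chi=\chi D^{-\alpha\lambda}.$$
For small $\lambda$, $\bar\chi$ is square integrable and bounded below. The same split into two kinds of pairs gives (12). ∎

### A.5 U-statistics of growing order

**Lemma 6 (Higher-order components).** *Let $U^{(k)}$ be the order-$k$ Hoeffding component of a $U$-statistic with symmetric kernel $g$ of order $B\le n$. For $q\ge2$ and $k\ge1$,*
$$\|U^{(k)}\|_q\le(C_qB/n)^{k/2}\|g\|_q.$$

*Proof.* Let $m=\lfloor n/B\rfloor$. For complex $\omega$, define $\mathcal T_\omega:L_q(P)\to L_q(P^m)$ by $\mathcal T_\omega u=Pu+\omega(P_m-P)u$. Taylor's formula gives, for complex $a,b$,
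$$|a+b|^q-|a|^q-q|a|^{q-2}\operatorname{Re}(\bar ab)\asymp_q|a|^{q-2}|b|^2+|b|^q.$$
Take $a=Pu$, and compare $b=u-Pu$ with $b=\omega(P_m-P)u$. The linear terms have mean zero. By the Marcinkiewicz–Zygmund inequality, $\mathcal T_\omega$ is therefore a contraction for $|\omega|\le c_q\sqrt m$. By Fubini's theorem, so is its $B$-fold tensor power, acting on $B$ disjoint groups of $m$ observations.

Expand $\mathcal T_\omega^{\otimes B}g=\sum_k\omega^kW^{(k)}$. Cauchy's formula gives $\|W^{(k)}\|_q\le(c_q\sqrt m)^{-k}\|g\|_q$. Averaging $W^{(k)}$ over all permutations of the sample gives $U^{(k)}$, and cannot increase the norm. ∎

We also use the following consequence of Giné, Latała and Zinn (2000, Section 3) and decoupling. For a bounded, symmetric, degenerate kernel $g_2$ and $q\ge2$,
$$\Big\|\sum_{i<j}g_2(\xi_i,\xi_j)\Big\|_q\le C_q\big(n\|g_2\|_2+\sqrt n\,\|g_2\|_\infty\big).\tag{14}$$

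### A.6 Proof of Theorem 2

Write $L_{n,B}(\theta)$ for $L_{n,B}(t_\theta)$, and likewise for $L_B$. Set $\delta_n=n^{-1/4}\log n$, so that $B\delta_n^2\to0$. Let $\Theta_n$ be the ball of radius $\delta_n$ around $\theta^\star$, and put $a_\theta=1+\sqrt n|\theta-\theta^\star|$. In every regime, $v>0$ almost everywhere on $\{\Psi'>0\}$. Assumption 4 therefore makes $J$ nonsingular.

**Step 1: Discretization.** Take an $n^{-2}$-net of $\Theta$, or of $\Theta_n$, with $O(n^{2d})$ points. For a net point $\theta'$, let $Z_{\theta'}$ count the sample pairs with $|t_{\theta'}(w_i)-t_{\theta'}(w_j)|\le Cn^{-2}$. Only these pairs can change order within its cell.

For an integer $q$, expand $\mathbb EZ_{\theta'}^q$ over $q$-tuples of pairs. A tuple involving $k$ observations has a spanning forest with at least $k/2$ edges. By the density bound, its probability is at most $C_qn^{-k}$. Hence $\mathbb EZ_{\theta'}^q\le C_q$, and a union bound gives $\max_{\theta'}Z_{\theta'}=o_P(\sqrt n)$.

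Each pair changes $L_{n,B}$ by at most $CB/n^2$. So $L_{n,B}$ oscillates by $o_P(1/n)$, uniformly over cells. Similarly, (4) bounds the oscillations of $L_B$ and $\phi_\theta$ by $CB^2/n^2=o(1/n)$.

**Step 2: Entry into $\Theta_n$.** Replacing one observation changes the partial sums of a sorted word by at most one. By Lemma 1, it changes $L_{n,B}$ by at most $C\log n/n$. McDiarmid's inequality and Step 1 give
$$\sup_\Theta|L_{n,B}-L_B|=O_P(n^{-1/2}\log^{3/2}n)=o_P(\delta_n^2).$$

Take any sequence $\theta_n\notin\Theta_n$ and put $\Delta_n=(t_{\theta_n}-t^\star)/|\theta_n-\theta^\star|$. Theorem 1 gives $L_B(\theta_n)\le L_B(t^\star+\delta_n\Delta_n)$. Along a subsequence, $\Delta_n$ converges uniformly. The limit is either $e^\top\dot t$ for a unit vector $e$, or a positive multiple of $t_\theta-t^\star$ with $\theta\ne\theta^\star$. In both cases, Assumption 4 makes the limit in (10) positive.

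Thus, for large $n$, $L_B(\theta^\star)-L_B(\theta)\ge c\delta_n^2$ outside $\Theta_n$. It follows that $\hat\theta\in\Theta_n$ with probability tending to one.

**Step 3: The nonlinear remainder.** For $\theta\in\Theta_n$, let $g=\Lambda_S(t_\theta)-\Lambda_S(t^\star)$ and $\delta=\|t_\theta-t^\star\|_\infty$. The Hoeffding decomposition reads
$$L_{n,B}(\theta)-L_{n,B}(\theta^\star)=L_B(\theta)-L_B(\theta^\star)+(P_n-P)\phi_\theta+R_\theta,\qquad R_\theta=\frac1B\sum_{k\ge2}U^{(k)}.$$
By (4) and (13), $\|g\|_1\le CB\delta\le Cn^{-\epsilon}a_\theta$.

Let $K$ be the largest number of batch values $T_i$ in an interval of length $2\delta$. By (9), the partial sums of the two sorted words differ by at most $K$. Binomial tail bounds give $\|K\|_q\le C_q(B\delta+\log n)$. Lemma 1 and interpolation now yield
$$\|g\|_q\le C_qa_\theta\log^2n,\qquad\|g\|_2\le\|g\|_1^{1/4}\|g\|_3^{3/4}\le Cn^{-\epsilon/4}a_\theta\log^2n.$$

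The second Hoeffding kernel $g_2$ satisfies $\binom B2\|g_2\|_2^2\le\|g\|_2^2$ by orthogonality. It satisfies $\|g_2\|_\infty\le C\log n$ by the bounded differences in Step 2. Use (14) for $k=2$ and Lemma 6 for $k\ge3$. For large $n$,
$$\|R_\theta\|_q\le C_q\left(\frac{\|g\|_2}n+\frac{B\log n}{n^{3/2}}+\frac{\sqrt B\,\|g\|_q}{n^{3/2}}\right)\le C_q\,n^{-1-\epsilon/5}a_\theta.$$
Taking $q>10d/\epsilon$, a union bound and Step 1 give $\sup_{\Theta_n}n|R_\theta|/a_\theta^2=o_P(1)$.

**Step 4: The linear term.** By (12), the functions $\phi_\theta$ are Hölder in $\theta$ with a square-integrable envelope. The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2) gives
$$\mathbb E\sup_{|\theta-\theta^\star|\le s}|\mathbb G_n\phi_\theta|\le Cs(1+Bs),\qquad s\le\delta_n.$$
Sum this over the $O(\log n)$ dyadic shells on which $a_\theta\ge M$. The expected supremum of $n|(P_n-P)\phi_\theta|/a_\theta^2$ over these shells is at most
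$$C/M+CB\log n/\sqrt n=C/M+o(1).$$
The same bound holds with $(\theta-\theta^\star)^\top\psi$ in place of $\phi_\theta$, since $\psi$ is bounded.

For each fixed $u\in\mathbb R^d$, (11) gives $\sqrt n\,\phi_{\theta^\star+u/\sqrt n}-u^\top\psi\to0$ in $L_2$. By (12), on $|u|\le M$ these functions are Hölder in $u$ with a fixed square-integrable envelope. Their empirical processes are therefore asymptotically equicontinuous (van der Vaart and Wellner, 1996, Theorem 2.11.23), and converge uniformly to zero in probability. Since $P\psi=0$, letting $M\to\infty$ gives
$$\sup_{\Theta_n}\frac n{a_\theta^2}\big|(P_n-P)\phi_\theta-(\theta-\theta^\star)^\top P_n\psi\big|=o_P(1).$$

**Step 5: Completing the proof.** By compactness of the unit sphere, (10) gives a quadratic expansion of $L_B$ uniformly on $\Theta_n$. With $u=\sqrt n(\theta-\theta^\star)$, Steps 3 and 4 then give, uniformly on $\Theta_n$,
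$$n\{L_{n,B}(\theta)-L_{n,B}(\theta^\star)\}=u^\top\mathbb G_n\psi-\tfrac12u^\top Ju+o_P(1+|u|^2).$$
Compare $\hat u=\sqrt n(\hat\theta-\theta^\star)$ with $u_0=J^{-1}\mathbb G_n\psi=O_P(1)$. Near-optimality implies
$$(\hat u-u_0)^\top J(\hat u-u_0)=o_P(1+|\hat u|^2).$$
Hence $\hat u=u_0+o_P(1)$, and the central limit theorem completes the proof. ∎

### A.7 Proof of Corollary 1

The centered potential is $\sum_{y'}\pi_{\rm ref}(y'\mid x)t_\theta(x,y',y)$. It is therefore bounded, and differentiable at $\theta^\star$ in sup norm.

For $\pi_h\propto\pi_{\rm ref}e^h$, the map $h\mapsto\mathbb E_x\mathrm{KL}(\pi_h\|\pi_{\rm ref})$ is smooth on bounded functions. Its derivative at $h^\star$ is $\mathbb E_x\operatorname{Cov}_{\pi^\star}(h^\star,\cdot)$, which is positive in the direction $h^\star$. By the implicit function theorem, the calibrated potential is
$$h^\star+\bar h^\top(\theta-\theta^\star)+o(|\theta-\theta^\star|).$$
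Both policies have divergence $\kappa$, and $r^\star-\beta^\star\log(\pi^\star/\pi_{\rm ref})$ depends only on $x$. Thus
$$\operatorname{Reg}(\theta)=\beta^\star\mathbb E_x\mathrm{KL}(\pi_{\kappa,\theta}\|\pi^\star)=\tfrac12\beta^\star(\theta-\theta^\star)^\top\Sigma(\theta-\theta^\star)+o(|\theta-\theta^\star|^2).$$
Theorem 2 gives the limit. By the convolution theorem, the limit of any regular estimator is $N(0,\mathcal I^{-1})$ plus independent noise. Anderson's lemma gives the stochastic ordering. ∎

### A.8 Proof of Proposition 2

Here $p=1/2$, $\operatorname{Var}(\dot t\mid T)=1/3$, $\mathbb E\Psi'=1/4$, and $\mathbb E\Psi'^2=1/(8\lambda)$. Hence $\mathcal I\ge\frac43\mathbb E\Psi'^2=1/(6\lambda)$.

The swap gain attains its maximum $2\log2$ with probability at least $4^{2-B}$. So $\inf v_B/\sup v_B\ge4^{2-B}$. Since $\Psi(1-\Psi)\ge3/16$,
$$V_B=\frac{3\,\mathbb E[v_B^2\Psi(1-\Psi)]}{(\mathbb E[v_B\Psi'])^2}\ge9\cdot16^{2-B}.\qquad∎$$

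### A.9 Proof of Theorem 3

The proofs of Lemma 4(a) and (c), with $\delta=0$, apply directly to $(B-1)\mathbb E\gamma(a_u,b_u)$. They give $v_B\to v_\infty$ almost everywhere and
$$v_B(T)\le C\big\{1+BD^\alpha(1+BD^{1+\alpha})^{-3/2}\big\}.\tag{15}$$
The right side is at most $C/D$. If $\alpha>1$, this is square integrable, and dominated convergence gives $V_B\to\mathcal I^{-1}$.

Now let $\alpha\le1$ and put $e_B=B^{(1-\alpha)/(1+\alpha)}$. Integrating (15) with the substitution $D=B^{-1/(1+\alpha)}s$ gives $\mathbb Ev_B\le C$ and $\mathbb Ev_B^2\le Ce_B$. Also,
$$J_B\succeq\mathbb E[\min(v_B,v_\infty)\Psi'\,\tilde t\tilde t^\top]\to\mathcal I.$$
So the eigenvalues of $J_B$ are bounded above and away from zero. Hence $V_B\preceq Ce_BI_d$, which is the upper bound.

For the lower bound, $\mathbb E[\psi_B\psi_\infty^\top]=J_B$ implies
$$V_B-\mathcal I^{-1}=\operatorname{Var}\big(J_B^{-1}\psi_B-\mathcal I^{-1}\psi_\infty\big).\tag{16}$$
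If $F(u)\le1/B$, the word $a_u$ is empty with probability at least $1/e$. Given the $w$'s, the entries of $b_u$ dominate iid Bernoulli$(\varepsilon)$ variables. A walk with positive drift stays nonnegative with positive probability, so with conditional probability at least $c$ all prefix averages of $b_u$ are at least $\varepsilon/2$.

On these two events, $X=Y=0$ for $\tau\le\varepsilon/2$, and (2) gives $\gamma\ge\varepsilon/2$. Therefore $v_B(T)\ge cBp(T)$ on the event $\mathcal A=\{F(T)\le1/B\}$, and
$$\mathbb E[v_B^2\,1_{\mathcal A}]\ge cB^2\int_0^{cB^{-1/(1+\alpha)}}s^{3\alpha}\,ds\ge c\,e_B.$$
By the conditional variance assumption, the second moment of $J_B^{-1}\psi_B1_{\mathcal A}$ is at least $c\,e_B$ in every unit direction. That of $\mathcal I^{-1}\psi_\infty1_{\mathcal A}$ is $O(1/B)$. Restricting the second moment in (16) to $\mathcal A$ proves the lower bound. ∎
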